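# The Cost of Continuity in Bilinear $n$-Term Approximation and Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare best approximation of rank $n$ with approximation of rank $n$ by deterministic continuous algorithms. For positive semidefinite kernels of mixed smoothness $r$ on $\mathbf T^d\times\mathbf T^d$, the best uniform error has order $n^{-s-1/2}$, where $s=2r/d$. Continuous algorithms attain this order if $s>1/2$. If $s<1/2$, their optimal error has the larger order $n^{-2s}$, up to a logarithmic factor. In $L_q$, $1\le q\le\infty$, continuous near-best approximation with a proportional increase of the rank is possible only for $q=2$. Finally, if the output distances in the Johnson–Lindenstrauss lemma must depend continuously on the input distances, then the optimal dimension for $N$ points and any fixed distortion greater than one is $N^{1/2+o(1)}$.

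## 1. INTRODUCTION

Let $X$ be a normed space of real functions of two variables, for instance a space of matrices. Denote by $\mathbf M_n$ the set of functions in $X$ of rank at most $n$, that is, of the form
$$\sum_{k=1}^n u_k(x)v_k(y).$$
Approximation from $\mathbf M_n$ is called *bilinear*. It is $n$-term approximation by the family of all products. For $W\subset X$ put
$$\sigma_n(W,X):=\sup_{f\in W}\inf_{g\in \mathbf M_n}\|f-g\|,\qquad 
\sigma_n^c(W,X):=\inf_S\sup_{f\in W}\|f-S(f)\|,$$
where $S$ runs over the continuous mappings from $W$ into $\mathbf M_n$. The factors $u_k,v_k$ need not depend continuously on $f$. We write $\sigma_n(f,X)$ when $W=\{f\}$.

Dinh Dung [7] proved that continuous algorithms attain the order of best $n$-term approximation by de la Vallée Poussin kernels on classes of mixed smoothness. He pointed out that the same holds for many familiar dictionaries and classes. We show that this principle fails for bilinear approximation, and we determine the exponent of the loss.

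We write $F\ll F'$ if $F\le CF'$ with $C$ independent of $n$ and $N$, and $F\asymp F'$ if also $F'\ll F$. Euclidean and Hilbert norms are denoted by $|\cdot|$.

Let $r>0$, $l:=[r]+1$ and $\mathbf C:=C(\mathbf T^d\times\mathbf T^d)$. Denote by $\mathbf K^r$ the convex class of symmetric positive semidefinite kernels $f\in\mathbf C$ such that
$$|f(x,y)|\le1,\qquad |\Delta^l_{h,x}\Delta^l_{h',y}f(x,y)|\le |h|^r|h'|^r\quad (h,h'\in\mathbf R^d).$$
Equivalently, $f(x,y)=\langle F(x),F(y)\rangle$ for a continuous Hilbert-valued function $F$ with $|F|\le1$ and $|\Delta_h^lF|\le|h|^r$. These are the covariances of random fields of mean square smoothness $r$.

Put $s:=2r/d$. A theorem of Carl and Pajor [4] leads in a standard way to
$$\sigma_n(\mathbf K^r,\mathbf C)\asymp n^{-s-1/2}.\tag{1}$$
We prove that, for $n\ge2$,
$$\sigma_n^c(\mathbf K^r,\mathbf C)\asymp n^{-s-1/2},\qquad s>1/2,\tag{2}$$
$$n^{-2s}\ll\sigma_n^c(\mathbf K^r,\mathbf C)\ll n^{-2s}\log^\nu n,\qquad s\le1/2,\tag{3}$$
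where $\nu=s$ for $s<1/2$ and $\nu=5/2$ for $s=1/2$. Thus the exponent of best approximation exceeds $1/2$ in every dimension, whereas for $d>4r$ the exponent of continuous approximation is only $4r/d$.

The source of this loss is finite dimensional. Let $\mathbf G_N$ be the set of symmetric positive semidefinite $N\times N$ matrices with diagonal entries at most one, and let $l_\infty$ refer to the entrywise maximum norm. It is well known that $\sigma_n(\mathbf G_N,l_\infty)\ll (n^{-1}\log N)^{1/2}$; see [2, 4, 21]. In contrast, for $n\le N/12$,
$$\min\Big\{1,\frac{\sqrt N}{n}\Big\}\ll\sigma_n^c(\mathbf G_N,l_\infty)\ll\min\Big\{1,\frac{\sqrt{N\log(N/n)}}{n}\Big\}.\tag{4}$$
We do not know whether the logarithms in (3) and (4) are needed.

One may also ask for continuous mappings $S_n:X\to\mathbf M_{Cn}$ with $\|f-S_n(f)\|\le C\sigma_n(f,X)$ for all $f$ and $n$. We prove that for $X=L_q([0,1]^2)$, $1\le q\le\infty$, they exist if and only if $q=2$.

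Our last result concerns relative errors. Let $\mathbf E_N$ be the set of distance matrices $\rho=(|x_i-x_j|)$ of $N$ distinct points in a Hilbert space, and let $\dim\rho$ be the affine dimension of these points. For $D>1$, let $m(N,D)$ be the least $m$ for which there is a continuous $S:\mathbf E_N\to\mathbf E_N$ with
$$\dim S(\rho)\le m,\qquad \rho_{ij}\le S(\rho)_{ij}\le D\rho_{ij}\qquad(\rho\in\mathbf E_N).$$
Only the distances, and not the coordinates, have to vary continuously. Without continuity, dimension $O(\log N)$ suffices by the Johnson–Lindenstrauss lemma [13]. We prove that for all $D>1$ and $\delta>0$,
$$\big[\sqrt{N/8}\,\big]\le m(N,D)\le C(D,\delta)N^{1/2+\delta}.\tag{5}$$

Let us mention the closest earlier work. Best bilinear approximation of classes of mixed smoothness was studied by Temlyakov [20]. The Borsuk–Ulam theorem is the usual tool for bounding manifold widths from below [6, 19], and Lipschitz versions of these widths are treated in [5]. Kainen, Kůrková and Vogt [14] excluded continuous approximation within an additive constant of the best by non-trivial finite unions of subspaces in $L_q$, $1<q<\infty$. Yarotsky [22] found different rates for continuous and discontinuous choices of weights in deep networks.

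Lower bounds through manifold widths count the parameters of the approximant. This does not explain our results: the set $\mathbf M_n\subset\mathbf C$ is infinite dimensional, and by Lemma 5 any compact subset of $\mathbf E_N$ can be described to a fixed relative accuracy by $N^{1+o(1)}$ continuous parameters. We show instead that a continuous algorithm must, at some input, respect a symmetry which is incompatible with low rank. Forcing symmetry in this way is an idea used for Dvoretzky type theorems by Dol'nikov and Karasev [8].

Section 2 contains the proof of (4), and Section 3 that of (1)–(3). Near-best approximation in $L_q$ is treated in Section 4. In Section 5 we prove (5).

## 2. CONTINUOUS ALGORITHMS IN SPACES OF MATRICES

The first lemma is a standard Borsuk–Ulam theorem for products of spheres; cf. [9].

LEMMA 1. *Let $Z:=(S^{2K})^K$. For each pair $1\le b<a\le K$, let at most two continuous real functions on $Z$ be given, which are odd in $z_a$, odd in $z_b$, and even in the other variables. Then all these functions have a common zero.*

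*Proof.* The functions form a section of a sum of line bundles over $(\mathbf{RP}^{2K})^K$. The cohomology ring of this space modulo 2 is $\mathbf F_2[t_1,\dots,t_K]/(t_1^{2K+1},\dots,t_K^{2K+1})$. The top Stiefel–Whitney class of the sum is $\prod_{b<a}(t_a+t_b)^{\nu_{ab}}$, where $\nu_{ab}\le2$; see [18]. For the lexicographic order with $t_K>\dots>t_1$, its leading monomial has degree at most $2(a-1)$ in $t_a$. Hence the class is non-zero, and the section vanishes somewhere. ∎

The next construction is taken from [19].

LEMMA 2. *There is a continuous odd mapping $\xi:S^{2K}\to[-1,1]^{4K}$ such that every $\xi(z)$ has at least $2K$ coordinates equal to $\pm1$.*

*Proof.* Evaluate the polynomial of degree at most $2K$ with coefficient vector $z$ at $4K$ distinct points. The $2K$-th largest modulus of these values is a positive continuous function of $z$. Divide the values by its minimum over the sphere and truncate them to $[-1,1]$. ∎

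Let $B^N$ be the Euclidean unit ball of $\mathbf R^N$. If $A$ is the Gram matrix of vectors $z_1,\dots,z_N$ and $|z|\le1$, then $(\langle z_i,z\rangle)_{i\le N}\in A^{1/2}B^N$.

In dual form, the theorem of Carl and Pajor [4] says that for $A\in\mathbf G_N$ and $1\le n\le N$ there is a subspace $V\subset\mathbf R^N$ with $\dim V\le n$ and
$$\inf_{v\in V}\|b-v\|_\infty\ll \big(n^{-1}\log(eN/n)\big)^{1/2},\qquad b\in A^{1/2}B^N.\tag{6}$$
The case $A=I$ is the theorem of Kashin [15] and Garnaev and Gluskin [10].

LEMMA 3. *For $1\le n\le N$ there is a continuous mapping $T:\mathbf G_N\times\mathbf R^N\to\mathbf R^N$ such that, for each $A$, the values of $T(A,\cdot)$ lie in a subspace of dimension at most $2n$, and*
$$\|b-T(A,b)\|_\infty\ll n^{-1}\big(N\log(eN/n)\big)^{1/2},\qquad b\in A^{1/2}B^N.$$

*Proof.* Take $V$ from (6) with $A=I$. Let $\kappa(b)$ be the point of $V$ nearest to $b$ in the strictly convex norm $\|\cdot\|_\infty+N^{-1/2}|\cdot|$. Then $\kappa$ is continuous and
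$$\|b-\kappa(b)\|_\infty\ll \big(n^{-1}\log(eN/n)\big)^{1/2}|b|.$$
Put $\lambda:=N/n$. Let $\varphi$ equal $0$ on $[0,\lambda]$, equal $1$ on $[2\lambda,\infty)$, and be linear in between. Since $\operatorname{tr}A\le N$, the matrix $\varphi(A)$ has rank at most $n$. The operator norm of $(I-\varphi(A))A^{1/2}$ is at most $\sqrt{2\lambda}$. Therefore
$$T(A,b):=\varphi(A)b+\kappa\big(b-\varphi(A)b\big)$$
has the required properties. ∎

THEOREM 1. *The estimates (4) hold for $1\le n\le N/12$, with absolute constants.*

*Proof.* For the upper bound use either $S=0$, or Lemma 3 with $[n/2]$ in place of $n$, applied to every column of $A$.

For the lower bound put
$$k:=\min\{n,[N/(12n)]\},\qquad h:=\lceil 2n/k\rceil,\qquad K:=kh.$$
Then $2n\le K\le3n$ and $4Kk\le N$. Choose $k$ disjoint blocks of $4K$ coordinates in $\mathbf R^N$, and distribute the indices $a=1,\dots,K$ among them, $h$ to each block. For $z\in Z$, let $x_a\in\mathbf R^N$ be the vector $\xi(z_a)$ placed in the block of $a$. The matrix
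$$A(z):=h^{-1}\sum_{a=1}^Kx_ax_a^T$$
belongs to $\mathbf G_N$ and is even in every $z_a$.

Let $S:\mathbf G_N\to\mathbf M_n$ be continuous, and put $B(z):=S(A(z))$. This matrix is also even in every $z_a$. By Lemma 1 there is a point $z$ at which
$$\langle x_a,x_b\rangle=\langle Bx_a,x_b\rangle=0,\qquad b<a.$$
At this point the vectors $e_a:=x_a/|x_a|$ are orthonormal, and $(\langle Be_a,e_b\rangle)_{a,b}$ is a triangular matrix of rank at most $n$. Hence $\langle Be_a,e_a\rangle=0$ for at least $K-n\ge K/2$ indices $a$. On the other hand,
$$\langle Ae_a,e_a\rangle=|x_a|^2/h\ge2K/h.$$
The matrices $e_ae_a^T$ are orthonormal for the Frobenius inner product. They are supported in the $k$ diagonal blocks, which have $16kK^2$ entries in all. Bessel's inequality gives
$$16kK^2\|A-B\|_\infty^2\ge (K/2)(2K/h)^2.$$
Thus $\|A-B\|_\infty^2\ge1/(8h)\ge k/(24n)\gg\min\{1,N/n^2\}$. ∎

## 3. BILINEAR APPROXIMATION OF CLASSES OF KERNELS

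THEOREM 2. *Let $r>0$, $d\ge1$ and $s=2r/d$. Then (1)–(3) hold for $n\ge2$, with constants depending on $r$ and $d$.*

*Proof.* We begin with the lower bounds. Let $N=m^d$, and let $x_1,\dots,x_N$ be the uniform grid in $\mathbf T^d$. Take smooth bumps $\psi_i(x)=\psi(m(x-x_i))$ with disjoint supports and $\psi(0)=1$. Let $A\in\mathbf G_N$ be the Gram matrix of $z_1,\dots,z_N$. The function $F:=cm^{-r}\sum_i\psi_iz_i$ satisfies
$$|\Delta_h^lF|\ll cm^{-r}\min\{1,(m|h|)^l\}\le c|h|^r.$$
So for a small fixed $c>0$ the kernel $c^2N^{-s}\sum_{i,k}A_{ik}\psi_i(x)\psi_k(y)$ lies in $\mathbf K^r$. It depends continuously on $A$, and restriction to the grid does not increase rank. Consequently
$$\sigma_n^c(\mathbf K^r,\mathbf C)\gg N^{-s}\sigma_n^c(\mathbf G_N,l_\infty),$$
and likewise for $\sigma_n$.

Taking $12n^2\le N\ll n^2$ in Theorem 1 gives the lower bound in (3). Next take $2n\le N\ll n$. A matrix of rank at most $n$ has Frobenius distance at least $\sqrt{N-n}$ from $I$, so $\sigma_n(\mathbf G_N,l_\infty)\gg n^{-1/2}$. This gives the lower bounds in (1) and (2).

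We turn to the upper bounds. Write $f(x,y)=\langle F(x),F(y)\rangle$. Let $V_m$ be the tensor product de la Vallée Poussin mean of order $m$, and put
$$R_{-1}:=F,\quad R_j:=F-V_{2^j}F,\quad F_j:=R_{j-1}-R_j,\quad H_j:=\tfrac12(R_{j-1}+R_j)\qquad(j\ge0).$$
Jackson's theorem, applied to the scalar functions $\langle F,z\rangle$, shows that $|R_j|,|F_j|,|H_j|\ll2^{-jr}$ uniformly. Telescoping $\langle R_j(x),R_j(y)\rangle$ gives
$$f(x,y)=\sum_{j\ge0}\big(f_j(x,y)+f_j(y,x)\big),\qquad f_j(x,y):=\langle F_j(x),H_j(y)\rangle.$$

The function $F_j$ is a trigonometric polynomial of order at most $2^{j+1}$ in each variable. The de la Vallée Poussin sampling formula (see [7, Section 3]) provides $N_j\asymp2^{jd}$ nodes $x_i$ and functions $\varphi_i$, depending only on $j$, with
$$F_j=\sum_iF_j(x_i)\varphi_i,\qquad \sum_i|\varphi_i|\ll1.$$
For a suitable $\lambda_j\asymp N_j^{-s}$, independent of $f$, we have
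$$A_j:=\lambda_j^{-1}\big(\langle F_j(x_i),F_j(x_k)\rangle\big)_{i,k}\in\mathbf G_{N_j},\qquad b_j(y):=\lambda_j^{-1}\big(f_j(x_i,y)\big)_i\in A_j^{1/2}B^{N_j}.$$
Here $f_j$, $A_j$ and $b_j$ are obtained from $f$ by convolutions and point evaluations. They therefore depend continuously on $f$, and not on the choice of $F$.

We may keep $f_j$, which has rank at most $N_j$. We may discard it, with error $\ll N_j^{-s}$. Or we may use Lemma 3 with a number $1\le n_j\le N_j$ and replace $f_j$ by
$$\lambda_j\sum_iT(A_j,b_j(y))_i\,\varphi_i(x).$$
This kernel has rank at most $2n_j$. It depends continuously on $f$, since $T$ is uniformly continuous on compact sets. The error is
$$\ll N_j^{1/2-s}n_j^{-1}\log^{1/2}(eN_j/n_j).\tag{7}$$
We keep all terms with $N_j\le n$ and treat the others as follows.

If $s>1/2$, fix $0<\delta<s-1/2$ and put $n_j:=[n(n/N_j)^\delta]$. The errors (7) sum to $O(n^{-s-1/2})$. The terms with $n_j=0$ are discarded and contribute $O(n^{-s-s/\delta})$, which is smaller.

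If $s<1/2$, fix $0<\delta<1/2-s$ and put $N^*:=n^2/\log n$. Discard the terms with $N_j>N^*$, and take $n_j:=\lceil n(N_j/N^*)^\delta\rceil$ for the rest. The total error is
$$\ll (N^*)^{-s}+(N^*)^{1/2-s}n^{-1}\log^{1/2}n\ll n^{-2s}\log^sn.$$

If $s=1/2$, discard the terms with $N_j>n^2$, and take $n_j:=\lceil n/\log (en)\rceil$ for the rest. The total error is $\ll n^{-1}\log^{5/2}n$.

In each case the total rank is $O(n)$. Rescaling $n$ proves (2) and (3).

For (1), approximate $b_j(y)$, continuously in $y$, from the subspace given by (6) for $A_j$. Then (7) is replaced by $N_j^{-s}n_j^{-1/2}\log^{1/2}(eN_j/n_j)$. The first choice of $n_j$ above, with $\delta=s$, gives the error $O(n^{-s-1/2})$ for every $s>0$. ∎

## 4. NEAR-BEST BILINEAR APPROXIMATION IN $L_q$

THEOREM 3. *Let $1\le q\le\infty$ and $L_q=L_q([0,1]^2)$.*

(i) *For every $n\ge1$ there is a continuous $S:L_2\to\mathbf M_{2n}$ with $\|f-S(f)\|_2\le\sqrt2\,\sigma_n(f,L_2)$ for all $f$.*

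(ii) *If $q\ne2$, there is $\delta=\delta(q)>0$ such that, for all sufficiently large $n$ and all $m\le n^{1+\delta}$, no continuous $S:L_q\to\mathbf M_m$ satisfies*
$$\|f-S(f)\|_q\le n^\delta\sigma_n(f,L_q)\quad\text{for all } f.\tag{8}$$

Part (i) is the usual soft thresholding. For part (ii) we use two known results.

(A) Let $\Gamma$ be a finite 2-group and $V$ a finite dimensional real representation of $\Gamma$. If $L$ is large enough, every continuous equivariant mapping from the $L$-fold join $\Gamma*\dots*\Gamma$ into $V$ takes a $\Gamma$-invariant value. See [8, Lemma 1] and the references there.

(B) For $1\le q<2$ there is $\eta>0$ such that, for large $k$, the first $k$ Walsh functions lie within distance $k^{-\eta}$ in $L_q[0,1]$ from a subspace of dimension at most $k^{1-\eta}$. This was proved by Malykhin [17], using a construction of Alman and Williams [1].

*Proof of Theorem 3.* (i) For the Schmidt expansion $f=\sum s_ku_k\otimes v_k$, put
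$$S(f):=\sum(s_k-s_{2n+1})_+u_k\otimes v_k.$$
Then $f-S(f)$ is the metric projection of $f$ onto the operator norm ball of radius $s_{2n+1}(f)$. This projection is 1-Lipschitz for a fixed radius and continuous in the radius, so $S$ is continuous. The squared error is
$$2ns_{2n+1}^2+\sum_{k>2n}s_k^2\le2\sum_{k>n}s_k^2.$$

(ii) Let $k=2^t$, and index the coordinates of $\mathbf R^k$ by $\mathbf F_2^t$. Put $A:=I$ if $q>2$, and $A:=((-1)^{x\cdot y})_{x,y}$ if $q<2$. Matrices now carry the entrywise $l_q$ norm. There is $\eta=\eta(q)\in(0,1)$ such that, for large $k$,
$$\sigma_n(A,l_q)\le k^{-\eta}\|A\|_q\qquad\text{if } n\ge k^{1-\eta}.\tag{9}$$
For $q<2$ this follows from (B) by averaging over dyadic intervals. For $q>2$, (6) gives $\sigma_n(I,l_q)\ll k^{2/q}(n^{-1}\log k)^{1/2}$, while $\|I\|_q=k^{1/q}$.

Put $\delta:=\eta/2$ and choose $k$ with $n^{1+\delta}<k\le2n^{1+\delta}$. For large $n$, (9) applies. Suppose that $S$ satisfies (8). Identifying matrices with step functions and averaging the output over the cells, we obtain a continuous mapping with the same properties on square matrices of any size. We denote it again by $S$.

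Let $\Gamma$ be the 2-group of signed permutation matrices generated by $-I$, the translations of $\mathbf F_2^t$, and the multiplications by its characters. Only scalar matrices commute with $\Gamma$. Conjugation by the Walsh matrix exchanges translations and multiplications, so in both cases $g':=A^{-1}gA$ belongs to $\Gamma$ for $g\in\Gamma$. Let $\Gamma$ act on $k\times k$ matrices by $M\mapsto gM(g')^T$. A matrix $M$ is invariant exactly when $MA^{-1}$ commutes with $\Gamma$, that is, when $M$ is a multiple of $A$.

Take $L$ from (A) for this representation. For a point $e=\sum_{i\le L}t_ig_i$ of the join, put
$$\chi_i:=\min\{1,2Lt_i\},\qquad\theta:=\sum_i\chi_i^2t_i\ge1/2.$$
Define $J_e:l_q^k\to l_q^{kL}$ and $P_e:l_q^{kL}\to l_q^k$ by
$$J_ex:=\big(\chi_it_i^{1/q}g_i^{-1}x\big)_{i\le L},\qquad P_e(y_1,\dots,y_L):=\theta^{-1}\sum_i\chi_it_i^{1-1/q}g_iy_i,$$
where $t^0:=1$. These operators are continuous in $e$, and
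$$\|J_e\|\le1,\quad\|P_e\|\le2,\quad P_eJ_e=I,\quad J_{ge}=J_eg^{-1},\quad P_{ge}=gP_e.$$
Define $J'_e$ and $P'_e$ in the same way with $g_i'$ in place of $g_i$.

The matrix $f_e:=J_eA(J'_e)^T$ satisfies $f_{ge}=f_e$ and $\sigma_n(f_e,l_q)\le\sigma_n(A,l_q)$. Hence
$$M(e):=P_eS(f_e)(P'_e)^T$$
is equivariant. By (A), some $M(e)$ is a multiple of $A$. Its rank is at most $m<k$, so $M(e)=0$. Therefore $A=P_e(f_e-S(f_e))(P_e')^T$, and (8), (9) give
$$\|A\|_q\le4\|f_e-S(f_e)\|_q\le4n^\delta k^{-\eta}\|A\|_q\le4n^{-\eta/2}\|A\|_q.$$
This is impossible for large $n$. ∎

## 5. NON-LINEAR WIDTHS AND CONTINUOUS DIMENSION REDUCTION

THEOREM 4. *The estimates (5) hold for all $N\ge2$, $D>1$ and $\delta>0$.*

The upper bound rests on three lemmas. We show that compact sets of metrics have small manifold widths with $p=N^{1+o(1)}$ parameters, and that a family with $p$ parameters can be reduced continuously to dimension about $\sqrt p$.

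We shall use the following selection principle. Suppose that a non-empty convex set of admissible vectors is attached to each point of a compact metric space, and that a vector admissible at one point is admissible at all nearby points. Then a partition of unity yields a continuous admissible selection.

LEMMA 4. *Let $\Omega\subset\mathbf R^p$ be compact, and let $U\subset\Omega\times\mathbf R^J$ be relatively open. Suppose that every section $U_\alpha$, $\alpha\in\Omega$, has standard Gaussian measure greater than $1/2$. Then there is a continuous $g:\Omega\to\mathbf R^J$ with*
$$\operatorname{dist}(g(\alpha),U_\alpha)<C\sqrt{p\log(2pJ)},\qquad\alpha\in\Omega,$$
*where $C$ is an absolute constant.*

*Proof.* Each $U_\alpha$ contains a compact set of measure at least $1/2$, and this set lies in $U_\beta$ for all $\beta$ near $\alpha$. Take a sufficiently fine Kuhn triangulation of $\mathbf R^p$. Then for each $p$-simplex $\Sigma$ meeting $\Omega$ there is a compact set $K_\Sigma$ of measure at least $1/2$ which lies in all $U_\alpha$, $\alpha\in\Sigma\cap\Omega$.

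Attach independent standard Gaussian vectors $g_v\in\mathbf R^J$ to the vertices. With $t_v(\alpha)$ the barycentric coordinates, put
$$g(\alpha):=\sum_v\sqrt{t_v(\alpha)}\,g_v.$$

Fix $\Sigma$, and let $v$ run over its vertices. Put $a:=\sqrt{J(p+1)}$, and take a $1/a$-net of $S^p$ with at most $(3a)^{p+1}$ points. For each $\theta$ in the net, $\sum\theta_vg_v$ is a standard Gaussian vector. By Gaussian concentration, its distance from $K_\Sigma$ exceeds $u$ with probability at most $e^{-u^2/2}$. The event $(\sum|g_v|^2)^{1/2}>a+u$ also has probability at most $e^{-u^2/2}$. Outside the union of these events,
$$\operatorname{dist}(g(\alpha),K_\Sigma)\le2u+1,\qquad \alpha\in\Sigma.$$

This union has probability at most $2(3a)^{p+1}e^{-u^2/2}$ and depends only on the vertices of $\Sigma$. A simplex shares a vertex with at most $(p+1)(p+1)!$ simplices. For $u=C'\sqrt{p\log(2pJ)}$ with $C'$ large, the Lovász local lemma [3] shows that all these finitely many unions can be avoided together. ∎

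We equip $\mathbf E_N$ with the metric
$$\Theta(\rho,\tilde\rho):=\max_{i\ne j}|\log(\rho_{ij}/\tilde\rho_{ij})|.$$
An *$\eta$-code with $p$ parameters* for a compact set $W\subset\mathbf E_N$ is a pair of continuous mappings $E:W\to\mathbf R^p$ and $R:E(W)\to\mathbf E_N$ with $\Theta(\rho,R(E(\rho)))\le\eta$ on $W$.

It is enough to construct a continuous $E$ whose fibres have diameter less than $\eta$. Indeed, by compactness there is then $\zeta>0$ such that $|E(\rho)-E(\tilde\rho)|<\zeta$ implies $\Theta(\rho,\tilde\rho)<\eta$. Take a partition of unity $\{\chi_v\}$ on $E(W)$ subordinate to finitely many balls of radius $\zeta$ with centres $E(\rho^v)$, and put
$$R(\alpha)_{ij}^2:=\sum_v\chi_v(\alpha)(\rho_{ij}^v)^2.$$
This is a Euclidean metric, as one sees by taking orthogonal sums.

The next lemma is a continuous counterpart of the compression of Euclidean metrics into a nearly linear number of bits [12]. The square root loss in (11) is of the kind familiar from one-point extensions of near-isometries [16].

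LEMMA 5. *For every integer $k\ge1$ there is $C_k$ with the following property. If $L\ge3$ is an integer, $N\le L^k$ and $0<\eta\le1/2$, then every compact $W\subset\mathbf E_N$ has an $\eta$-code with at most $NL(\eta^{-1}\log L)^{C_k}$ parameters.*

*Proof.* For $k=1$, record all the distances. Suppose the lemma holds for $k$, and let $2\le N\le L^{k+1}$. Call a quantity *moderate* if it is at most $(\eta^{-1}\log L)^C$ with $C$ depending only on $k$. Put
$$M:=40N/\eta,\qquad\gamma:=1/\log M,\qquad\psi(u):=(1+u^2)^{-\gamma}.$$
The function $\psi$ is a mixture of Gaussians, so $\psi(|x-y|/t)$ is a positive semidefinite kernel on a Hilbert space for every $t>0$. It is decreasing, and
$$|u\psi'(u)|\le1\quad(u>0),\qquad|u\psi'(u)|\ge e^{-5}\gamma\quad(1\le u\le M^2).\tag{10}$$
Define $\eta'$ by $\sqrt{\eta'}=e^{-5}\gamma\eta/24$. Then $1/\eta'$ is moderate.

Split $\{1,\dots,N\}$ into at most $L$ sets $I_a$ of size at most $L^k$. For each $a$, take an $\eta'$-code for the restrictions to $I_a$ of the metrics in $W$. Let $\alpha=\alpha(\rho)$ consist of the parameters of these codes and the numbers
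$$r_i:=\min_{j<i}\rho_{ij},\qquad 2\le i\le N.$$
Thus $\alpha$ ranges over a compact set $\Omega\subset\mathbf R^p$, where $p/(NL)$ is moderate. Denote by $\rho'_{jl}(\alpha)$, $j,l\in I_a$, the decoded distances.

Put $J:=N(N-1)$ and
$$b(\rho):=\big(\psi(\rho_{ij}/r_i)\big)_{2\le i\le N,\ 1\le j\le N}\in\mathbf R^J.$$
Let $A(\alpha)\in\mathbf G_J$ be block diagonal, with one block $(\psi(\rho'_{jl}/r_i))_{j,l\in I_a}$ for every pair $(i,a)$. For $c\in\mathbf R^{I_a}$, positive semidefiniteness and (10) give
$$\Big|\sum_jc_j\psi(\rho_{ij}/r_i)\Big|^2\le\sum_{j,l}c_jc_l\psi(\rho_{jl}/r_i)\le\sum_{j,l}c_jc_l\psi(\rho'_{jl}/r_i)+\eta'\|c\|_1^2.$$
Taking square roots and summing over the at most $NL$ blocks, we get
$$|\langle b(\rho),c\rangle|\le\sqrt{NL}\,|A^{1/2}c|+\sqrt{\eta'}\,\|c\|_1,\qquad c\in\mathbf R^J.\tag{11}$$

Put $\tau:=\sqrt{\eta'/(NL)}$. Let $U_\alpha$ consist of the $m\times J$ matrices $G$ such that
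$$|GA^{1/2}c|>\tfrac12\sqrt m\,|A^{1/2}c|\quad\text{whenever }\|c\|_1\le1\text{ and }|A^{1/2}c|\ge\tau.$$
This condition is open in $(\alpha,G)$, because the $l_1$ ball is compact.

Gordon's inequality [11] states that, for a Gaussian matrix $G$ with $m$ rows and a set $T$ of unit vectors,
$$\mathbb E\inf_{w\in T}|Gw|\ge\sqrt m-1-\mathbb E\sup_{w\in T}\langle g,w\rangle,$$
where $g$ is a standard Gaussian vector. The columns of $A^{1/2}$ are unit vectors. So for the set of the above vectors $A^{1/2}c/|A^{1/2}c|$, the last expectation is at most $\tau^{-1}\sqrt{2\log(2J)}$. By concentration, $U_\alpha$ has measure greater than $1/2$ if $m\ge C\tau^{-2}\log(2J)$.

We can choose such an $m$ so that $m/(NL)$ is moderate and the bound $C\sqrt{p\log(2pmJ)}$ from Lemma 4 is less than $\frac12\sqrt m$. That lemma then gives a continuous $G(\alpha)$ such that $G(\alpha)A^{1/2}c=0$ and $\|c\|_1\le1$ imply $|A^{1/2}c|<\tau$. For these $c$, (11) gives $|\langle b(\rho),c\rangle|\le2\sqrt{\eta'}$. By duality and the selection principle, there is a continuous $\beta:W\to\mathbf R^m$ with
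$$\|b(\rho)-A(\alpha)^{1/2}G(\alpha)^T\beta(\rho)\|_\infty<3\sqrt{\eta'}.$$

Put $E:=(\alpha,\beta)$. The number $(p+m)/(NL)$ is moderate, so it remains to bound the fibres of $E$. Let $E(\rho)=E(\tilde\rho)$. The two metrics have the same $r_i$, and
$$\|b(\rho)-b(\tilde\rho)\|_\infty<6\sqrt{\eta'}=e^{-5}\gamma\eta/4.$$
For $j<i$, both $\rho_{ij}$ and $\tilde\rho_{ij}$ are at least $r_i$. Hence (10) and the monotonicity of $\psi$ yield
$$|\log(\rho_{ij}/\tilde\rho_{ij})|\le\eta/4\qquad\text{if }j<i\text{ and }\rho_{ij}\le Mr_i.\tag{12}$$

We prove by induction on $i$ that
$$|\log(\rho_{ij}/\tilde\rho_{ij})|\le\eta/4+20i/M,\qquad j<i.$$
By (12) we may assume $\rho_{ij}>Mr_i$. Choose $l<i$ with $\rho_{il}=r_i$. Then $\rho_{lj}\ge(M-1)r_i$. By (12), $\tilde\rho_{il}\le2r_i$, and by the induction hypothesis, $\tilde\rho_{lj}\ge\rho_{lj}/2$. The triangle inequality gives
$$|\rho_{ij}/\rho_{lj}-1|\le\frac1{M-1},\qquad|\tilde\rho_{ij}/\tilde\rho_{lj}-1|\le\frac4{M-1}.$$
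So passing from the pair $(l,j)$ to $(i,j)$ increases the logarithmic error by at most $20/M$, which completes the induction. Thus $\Theta(\rho,\tilde\rho)\le3\eta/4$. ∎

LEMMA 6. *Let $0<\varepsilon\le1/4$, and let a compact set $W\subset\mathbf E_N$ have an $\varepsilon$-code with $p$ parameters. Then there is a continuous $S:W\to\mathbf E_N$ with*
$$\Theta(\rho,S(\rho))\le5\varepsilon,\qquad\dim S(\rho)\le C(\varepsilon)\sqrt p\,\log(2pN).$$

*Proof.* Let $(E,R)$ be the code. For $\alpha\in E(W)$, realize $R(\alpha)$ by points $x_i(\alpha)\in\mathbf R^N$ depending continuously on $\alpha$. One may take the columns of the square root of the Gram matrix based at the first point. Put $u_{ij}:=(x_i-x_j)/|x_i-x_j|$.

Let $m:=\lceil\sqrt p+C\varepsilon^{-2}\log N\rceil$, and let $U_\alpha$ consist of the $m\times N$ matrices $G$ with
$$1-\varepsilon<m^{-1/2}|Gu_{ij}(\alpha)|<1+\varepsilon,\qquad i\ne j.$$
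By the Gaussian form of the Johnson–Lindenstrauss lemma, $U_\alpha$ has measure greater than $1/2$. Lemma 4 gives a continuous $G(\alpha)$ at Frobenius distance less than $a:=C\sqrt{p\log(2pmN)}$ from $U_\alpha$.

We now correct $G(\alpha)$. Call a pair $(Q,Y)$ of symmetric $N\times N$ matrices admissible at $\alpha$ if
$$Y\succ0,\qquad\operatorname{tr}Y<2a^2/m,\qquad0\preceq Q\prec H:=2m^{-1}G(\alpha)^TG(\alpha)+Y,$$
and
$$(1-\varepsilon)^2<\langle Qu_{ij},u_{ij}\rangle<(1+\varepsilon)^2,\qquad i\ne j.$$
Such pairs exist. Indeed, if $\tilde G=G(\alpha)+\Delta\in U_\alpha$ and $\operatorname{tr}\Delta^T\Delta<a^2$, take $Q=m^{-1}\tilde G^T\tilde G$ and $Y=2m^{-1}\Delta^T\Delta+tI$ with small $t>0$. The conditions are convex in $(Q,Y)$ and open in $\alpha$. Hence there is a continuous admissible selection.

Put $Y_0:=\min\{Y,\varepsilon^2\}$, in the sense of the functional calculus, and
$$\Lambda(\alpha):=Q^{1/2}H^{-1}(H-Y_0).$$
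This matrix is continuous in $\alpha$. Since $Y-Y_0$ has rank at most $\varepsilon^{-2}\operatorname{tr}Y$,
$$\operatorname{rank}\Lambda\le m+2a^2/(m\varepsilon^2)\le C(\varepsilon)\sqrt p\log(2pN).$$
Since $Q\preceq H$ and $Y_0\preceq H$, we have in the operator norm
$$\|Q^{1/2}-\Lambda\|\le\|Q^{1/2}H^{-1/2}\|\,\|H^{-1/2}Y_0^{1/2}\|\,\|Y_0^{1/2}\|\le\varepsilon.$$
Thus $1-2\varepsilon\le|\Lambda u_{ij}|\le1+2\varepsilon$, and so $|\log|\Lambda u_{ij}||\le4\varepsilon$. Let $S(\rho)$ be the distance matrix of the points $\Lambda(\alpha)x_i(\alpha)$, where $\alpha=E(\rho)$. ∎

*Proof of Theorem 4.* We first prove the upper bound. Choose $0<\varepsilon\le1/4$ with $e^{10\varepsilon}\le D$, and an integer $k\ge1/\delta$. Apply Lemma 5 with $L=\max\{3,\lceil N^{1/k}\rceil\}$, then apply Lemma 6 and multiply the output by $e^{5\varepsilon}$. On any compact subset of $\mathbf E_N$ this gives a continuous mapping with the required distortion and dimension at most $C(D,\delta)N^{1/2+\delta}$. The constant does not depend on the subset.

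Put $h(\rho):=\sum_{i<j}|\log\rho_{ij}|$. The sets $\{\rho:|h(\rho)-t|\le1\}$, $t=0,1,\dots$, are compact. Let $S_t$ be the corresponding mappings, and put
$$S(\rho)_{ij}^2:=\sum_t(1-|h(\rho)-t|)_+\,S_t(\rho)_{ij}^2.$$
The weights sum to one and at most two of them are non-zero. So $S$ is continuous on $\mathbf E_N$, has the same distortion bound, and has at most twice the dimension.

For the lower bound let $K:=[\sqrt{N/8}]$ and $\eta:=1/(8D)$. Let $e_1,\dots,e_K$ be orthonormal. For $z\in Z$, consider the $8K^2$ labelled points
$$x_{a,i}^\pm:=\pm\xi_i(z_a)e_a,\qquad1\le a\le K,\quad1\le i\le4K,$$
together with $N-8K^2$ copies of the origin. Make them distinct by moving each through the distance $\eta$ in its own new orthogonal direction. Their distance matrix $\rho(z)$ is even in every $z_a$, since a change of sign of $z_a$ reflects the configuration.

Let $S$ be as in the definition of $m(N,D)$, and let $y_{a,i}^\pm\in\mathbf R^m$ be the corresponding points in a realization of $S(\rho(z))$. Put $\omega(t):=(|t|-1+\eta)_+\operatorname{sign}t$ and
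$$w_a:=\sum_i\omega(\xi_i(z_a))\,(y_{a,i}^+-y_{a,i}^-).$$
By Lemma 2, $w_a$ is a positive multiple of $u-v$, where $u$ and $v$ are convex combinations of images of points within $2\eta$ of $e_a$ and of $-e_a$, respectively. Each of these two groups of images has diameter at most $4\eta D$, and distances between the groups are at least $2-4\eta$. Hence
$$|u-v|\ge2-4\eta-8\eta D>0,$$
so $w_a\neq0$ for all $z$.

For $b<a$, the number $\langle w_a,w_b\rangle$ is determined by the weights and the distances $S(\rho(z))$. It is therefore continuous in $z$, odd in $z_a$ and in $z_b$, and even in the other variables. By Lemma 1 there is a $z$ for which the non-zero vectors $w_1,\dots,w_K$ are pairwise orthogonal. Thus $m\ge K$. ∎
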